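\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
\item[({\bf A\arabic{hypA}})]}{\end{itemize}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cum}{Cum}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{center}
{\Large \textbf{Sharp Rates for the Score Bias of ABC Approximations\\[2pt] of Hidden Markov Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the bias that approximate Bayesian computation (ABC) with tolerance $\epsilon$ induces in the gradient of the log-likelihood of a hidden Markov model with $n$ observations. For strongly mixing models with a Lipschitz observation density, Ehrlich, Jasra and Kantas bounded this bias by $\cO(n\epsilon)$. We identify the bias up to $\cO(n\epsilon^2)$ for every data set. With no further smoothness of the model, we deduce that it is $\cO(n\epsilon^2+\sqrt n\,\epsilon)$ with high probability for a large class of random data, which need not come from the model. We then consider data from the model, an $s$-H\"older observation density with $0<s\le1$, and a smoother that forgets in $\tau$ steps. Over this class the largest expected absolute bias has exact order $\min\{\sqrt\tau(n\epsilon^{2s}+\sqrt n\,\epsilon^s),\,n\epsilon^s\}$. In particular, for such data and a Lipschitz density, the rate $n\epsilon$ holds with no mixing assumption.
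\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) consists of an unobserved Markov chain $\{X_k\}_{k\ge1}$ and observations $\{Y_k\}_{k\ge1}$ which, given the chain, are independent with densities $g_\theta(y_k|x_k)$; see \cite{cappe}. Suppose that $g_\theta$ can be simulated but not evaluated. Approximate Bayesian computation (ABC) then replaces it by its average over a ball of radius $\epsilon$ around the observation \cite{jasra}. Maximum likelihood estimation (MLE) of $\theta$ is driven by the gradient of the log-likelihood, or score, so one needs to know how far this replacement moves the score.

Ehrlich, Jasra and Kantas \cite[Theorem 2.1]{ejk} proved that the score moves by at most $Cn\epsilon$. They assume that the transition and observation densities are bounded above and below with bounded gradients, and that $g_\theta$ and its gradient are Lipschitz in $y$. Bounds of the same order are known for smoothed additive functionals, again under strong mixing \cite{martin,gloaguen}. The asymptotic bias of the ABC-MLE is $\cO(\epsilon)$ under Lipschitz conditions \cite[Theorem 3]{dean}, \cite[Theorem 5]{dean1}. Dean and Singh \cite[Theorem 6]{dean1} improve this to $\cO(\epsilon^2)$ by assuming two derivatives in $y$. Recent perturbation bounds cover non-compact state spaces \cite{dmg}, but concern the filter and not the score.

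These results suggest that a second order rate requires a second derivative, and that linear growth in $n$ requires mixing. For typical data neither is required. For a Lipschitz density our contributions are as follows.
\begin{enumerate}
\item We give an expansion of the score bias, valid for every data set, with remainder $\cO(n\epsilon^2)$. For random data it improves the bound of \cite{ejk} to $\cO(n\epsilon^2+\sqrt n\,\epsilon)$, at every $\theta$. In regular models, $\epsilon=o(n^{-1/4})$ then makes the ABC-MLE asymptotically equivalent to the MLE.
\item For data from the model we bound the expected absolute bias by a multiple of
$$
\min\{\sqrt\tau\,(n\epsilon^2+\sqrt n\,\epsilon),\ n\epsilon\},
$$
where $\tau$ is the forgetting time of the smoother. The setting of \cite{ejk} is $\tau=1$, while $\tau=n$ imposes no mixing at all.
\item We prove a matching lower bound, simultaneously in $n$, $\epsilon$ and $\tau$. We also show that the exact order for the worst data set is $n\min\{1,\tau\epsilon\}$, so the improvements cannot hold for all data.
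\end{enumerate}

Three known ideas enter the proofs. The first is to study the score through Fisher's identity and the decay of correlations under the smoother \cite{douc,cappe}. The second is that a kernel smoothing bias, once integrated against a second function, gains the smoothness of both; this is familiar from the estimation of quadratic functionals \cite{gine}. The third is to control the perturbation of a path functional by relative entropy, as in \cite{dupuis}. The work here consists of reducing the nonlinear score bias to a form in which the second idea applies, and of obtaining the right dependence on $\tau$.

Section \ref{sec:model} describes the model and states the results, and Section \ref{sec:summ} discusses their scope. All proofs are in the appendix.

\section{Model and Approximation}\label{sec:model}

\subsection{Model and Estimation}

The hidden chain lives on a standard Borel space $\X$ with a $\sigma$-finite measure $dx$. The state $X_1$ has density $\nu_\theta$ and the transition density is $f_\theta$; by convention $f_\theta(x_1|x_0):=\nu_\theta(x_1)$. The observations lie in a Borel set $\Y\subseteq\mathbb R^{d_y}$ and $g_\theta(\cdot|x)$ is a Lebesgue density. Densities on $\Y$ are extended by zero to $\mathbb R^{d_y}$. We write $\PP_\theta,\E_\theta$ for probability and expectation under the model. For $y=y_{1:n}\in\Y^n$, the likelihood and the smoother are
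$$
p_\theta(y)=\int\prod_{k=1}^n f_\theta(x_k|x_{k-1})g_\theta(y_k|x_k)\,dx_{1:n},\qquad
\pi_{\theta,y}(dx_{1:n})=\frac{\prod_{k=1}^n f_\theta(x_k|x_{k-1})g_\theta(y_k|x_k)}{p_\theta(y)}\,dx_{1:n}.
$$
The score is $S_\theta(y)=\nabla\log p_\theta(y)$, where $\nabla$ always acts on $\theta$. Except in Corollary \ref{cor:mle}, the parameter set $\Theta$ is an open interval. For a vector parameter the results apply to each partial derivative.

\subsection{ABC Approximation}

Let $\kappa$ be an even probability density on $\mathbb R^{d_y}$ which vanishes outside the unit ball of a norm $|\cdot|$. The uniform density gives the indicator kernel analysed in \cite{ejk}. For $0<\epsilon\le1$ put $\kappa_\epsilon(z)=\epsilon^{-d_y}\kappa(z/\epsilon)$ and define a Markov kernel on $\Y$ by
$$
K(y,du)=\frac{\kappa_\epsilon(u-y)\I_\Y(u)\,du}{\omega_\epsilon(y)},\qquad \omega_\epsilon(y)=\int_\Y\kappa_\epsilon(u-y)\,du .
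$$
We suppose that $\omega_\epsilon>0$ on $\Y$. The ABC likelihood $p_{\theta,\epsilon}$ is $p_\theta$ with $g_\theta(y|x)$ replaced by $\int K(y,du)g_\theta(u|x)$. Our object of study is the bias
$$
\Delta_\theta(y)=\nabla\log p_{\theta,\epsilon}(y)-\nabla\log p_\theta(y),
$$
which is unaffected by the normalization $\omega_\epsilon$. For $y\in\Y^n$, let $y^{k,u}$ be $y$ with its $k$th entry replaced by $u$, and set
$$
\mathcal L_kS_\theta(y)=\int K(y_k,du)\,[S_\theta(y^{k,u})-S_\theta(y)].
$$

\subsection{Results}

The following assumptions are understood to hold for all $\theta\in\Theta$.

\begin{hypA}
\emph{H\"older Continuity of the Likelihood}. $g_\theta(y|x)$ is positive on $\Y\times\X$ and differentiable in $\theta$. There are $s\in(0,1]$ and $L\ge1$ such that $|\nabla\log g_\theta|\le L$ and, for $x\in\X$ and $y,u\in\Y$ with $|u-y|\le1$,
$$
|\log g_\theta(u|x)-\log g_\theta(y|x)|\vee|\nabla\log g_\theta(u|x)-\nabla\log g_\theta(y|x)|\le L|u-y|^s .
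$$
\end{hypA}

\begin{hypA}
\emph{Boundedness of the Hidden Score}. $\nu_\theta$ and $f_\theta$ are differentiable in $\theta$, and $|\nabla\nu_\theta|\le B\nu_\theta$, $|\nabla f_\theta|\le Bf_\theta$ for some $B\ge1$.
\end{hypA}

Call a probability on $\X^n$ \emph{admissible} if it is proportional to $\exp\{\sum_kh_k(x_k)\}\pi_{\theta,y}(dx_{1:n})$ for some $y\in\Y^n$ and some functions with $\|h_k\|_\infty\le L$.

\begin{hypA}
\emph{Forgetting Time}. There are $\tau\in\{1,\dots,n\}$ and $\sigma\in(0,1]$ such that, for every admissible $\pi$, every $1\le k\le n-\tau$ and all non-negative $F(x_{1:k})$ and $H(x_{k+\tau:n})$,
$$
\sigma\,\pi(F)\pi(H)\le\pi(FH)\le\sigma^{-1}\pi(F)\pi(H).
$$
\end{hypA}

\begin{hypA}
\emph{Boundary of the Observation Space}. For $x\in\X$ and $|z|\le1$,
$$
\int_\Y g_\theta(y|x)\I_{\{y+z\notin\Y\}}\,dy\le L|z|^s .
$$
\end{hypA}

\begin{hypA}
\emph{Random Data}. Given some $\sigma$-field $\mathcal G$, the data $Y=Y_{1:n}$ are independent, with densities $q_k$ on $\Y$ such that $\int_\Y|q_k(y+z)-q_k(y)|\,dy\le M|z|^s$ for $|z|\le1$ and a constant $M$.
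\end{hypA}

\begin{rem}\label{rem:ejk}
The assumptions of \cite{ejk}, whose gradient bounds we read as bounds in absolute value, imply (A1-3) with $s=\tau=1$. There one has $\underline C\le f_\theta,g_\theta\le\overline C$ and $|\nabla f_\theta|,|\nabla g_\theta|\le\overline C$, with $g_\theta,\nabla g_\theta$ Lipschitz in $y$. This gives (A1). If $\widetilde{\mu_\theta}$ is the derivative of the law of their initial state $X_0$, then integrating out $X_0$ gives (A2) with $B=(\overline C/\underline C)(1+\|\widetilde{\mu_\theta}\|)$. Finally, an admissible law is Markov, with transitions of the form $Q_k(x,dx')\propto f_\theta(x'|x)\beta_k(x')dx'$. Hence $Q_k(x,\cdot)\ge\sigma Q_k(\tilde x,\cdot)$ for all $x,\tilde x$, with $\sigma=(\underline C/\overline C)^2$, and (A3) follows.
\end{rem}

\begin{rem}
(A3) is void for $\tau=n$. (A4) holds if $\Y=\mathbb R^{d_y}$. After enlarging $L$, it also holds if $g_\theta$ is bounded and $\Y$ is bounded and convex. By (A1),
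\begin{equation}\label{eq:shift}
|g_\theta(y+z|x)-g_\theta(y|x)|\le g_\theta(y|x)\big(Le^L|z|^s+\I_{\{y+z\notin\Y\}}\big),\qquad y\in\Y,\ |z|\le1 .
\end{equation}
So under (A1) and (A4), data from the model at any parameter value satisfy (A5), with $\mathcal G$ generated by the hidden chain. In general (A5) allows any latent process, which need not be stationary, mixing or Markov.
\end{rem}

We begin with a result for fixed data, proved in Appendix \ref{app:fixed}.

\begin{prop}\label{prop:fixed}
Assume (A1-3). There is a $C<+\infty$, depending only on $L,\sigma$, such that for all $\theta$ and $y\in\Y^n$
$$
|\Delta_\theta(y)|\le CBn\min\{1,\tau\epsilon^s\},\qquad
\Big|\Delta_\theta(y)-\sum_{k=1}^n\mathcal L_kS_\theta(y)\Big|\le CB\tau^2n\epsilon^{2s}.
$$
\end{prop}

By Remark \ref{rem:ejk}, the first inequality recovers the bound of \cite[Theorem 2.1]{ejk}. The second shows that, to leading order, ABC smooths the exact score in one observation at a time. For random data these $n$ terms largely cancel, which leads to our main result. Its proof is in Appendix \ref{app:random}.

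\begin{theorem}\label{theo:random}
Assume (A1-3) and (A5). There is a $C<+\infty$, depending only on $L,\sigma,M$, such that for each $\theta$ and $\lambda>0$, with probability at least $1-2e^{-\lambda}$,
$$
|\Delta_\theta(Y)|\le CB\tau^2\big(n\epsilon^{2s}+\sqrt{n\lambda}\;\epsilon^s\big).
$$
\end{theorem}

\begin{rem}
For the models of \cite{ejk} the bound has order $n\epsilon^2+\sqrt n\,\epsilon$, which is $n\epsilon$ multiplied by $\epsilon+n^{-1/2}$. For fixed $\epsilon$, the Borel--Cantelli lemma gives $\limsup_nn^{-1}|\Delta_\theta(Y)|=\cO(\epsilon^2)$ almost surely. This is the order that \cite[Theorem 6]{dean1} obtains for the estimator from two derivatives. The conditions there are moment conditions and ours are uniform, so neither set contains the other. It matters that the data have densities: for atomic observations, \cite[Example 1]{dean1} exhibits a bias of order $\epsilon$.
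\end{rem}

When the data come from the model, the dependence on $\tau$ can be determined exactly. The upper bound is proved in Appendix \ref{app:model}.

\begin{theorem}\label{theo:model}
Assume (A1), (A2) and (A4), and fix $\theta$.
\begin{itemize}
\item[(i)] There are $C<+\infty$, depending only on $L$, and $\Xi:\Y^n\to[0,\infty)$ with $\E_\theta[e^{\Xi(Y)}]\le2$, such that for all $y\in\Y^n$
$$
|\Delta_\theta(y)|\le CBn\epsilon^s\Big(1+\frac{\Xi(y)}{1+n\epsilon^{2s}}\Big).
$$
\item[(ii)] If (A3) also holds, then, with $C$ depending only on $L,\sigma$,
$$
\E_\theta|\Delta_\theta(Y)|\le CB\min\big\{\sqrt\tau\,(n\epsilon^{2s}+\sqrt n\,\epsilon^s),\ n\epsilon^s\big\}.
$$
\end{itemize}
\end{theorem}

\begin{rem}
Part (i) uses no mixing, compactness or positivity of $f_\theta$, and the dimension of $\X$ can enter only through $B$ and $L$. For $s=1$ it gives $|\Delta_\theta|\le2CBn\epsilon$ outside a set of $\PP_\theta$-probability at most $2\exp(-1-n\epsilon^2)$.
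\end{rem}

The next result, proved in Appendix \ref{app:lower}, shows that these rates are optimal over the class of models considered.

\begin{theorem}\label{theo:lower}
Let $s\in(0,1]$, $\Y=[0,1]$, $\Theta=(-\frac12,\frac12)$ and let $\kappa$ be uniform on $[-1,1]$. There are $c,\epsilon_0>0$, depending only on $s$, with the following property. For all $\epsilon\le\epsilon_0$ and $1\le\tau\le n$, each of the inequalities
$$
\E_0|\Delta_0(Y)|\ge c\min\big\{\sqrt\tau\,(n\epsilon^{2s}+\sqrt n\,\epsilon^s),\ n\epsilon^s\big\},\qquad
\sup_y|\Delta_0(y)|\ge cn\min\{1,\tau\epsilon^s\}
$$
holds for some finite-state HMM satisfying (A1-4) with $L=10$, $B=2$ and $\sigma=1$.
\end{theorem}

We end with the consequence for estimation, proved in Appendix \ref{app:random}. Its additional hypotheses concern only the exact likelihood. They are the usual outcome of the asymptotic theory for identifiable HMMs with non-singular information; see \cite{douc}.

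\begin{cor}\label{cor:mle}
Let $\Theta\subset\mathbb R^{d_\theta}$ be open. Assume (A1-3), for each partial derivative, and (A5), with $\tau$ and all constants independent of $n$. Suppose that the MLE satisfies $\hat\theta_n-\theta^*=\cO_P(n^{-1/2})$ for some $\theta^*\in\Theta$. Suppose also that, for some $c>0$ and with probability tending to one,
\begin{equation}\label{eq:sep}
\log p_\theta(Y)\le\log p_{\hat\theta_n}(Y)-cn|\theta-\hat\theta_n|^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
Let $\epsilon=\epsilon_n\to0$, and let the estimator $\hat\theta_{n,\epsilon}$ maximize $p_{\theta,\epsilon}(Y)$ with probability tending to one. Then $\hat\theta_{n,\epsilon}-\theta^*=\cO_P(\epsilon^{2s}+n^{-1/2})$. If $n\epsilon^{4s}\to0$, then $\sqrt n(\hat\theta_{n,\epsilon}-\hat\theta_n)\to0$ in probability.
\end{cor}

\section{Summary}\label{sec:summ}

The bound $\cO(n\epsilon)$ of \cite{ejk} is sharp for the worst data set. For typical data, mixing improves it to $\cO(n\epsilon^2+\sqrt n\,\epsilon)$. For data from the model it remains true without mixing, and Theorems \ref{theo:model} and \ref{theo:lower} give the exact transition between these two regimes.

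Like \cite{ejk}, we assume bounded scores, which excludes untruncated Gaussian observation noise. We also do not treat the Monte Carlo error made in computing the ABC likelihood. The models in Theorem \ref{theo:lower} depend on $(n,\epsilon,\tau)$, so a particular smooth model may do better. The factor $\tau^2$ in Theorem \ref{theo:random} is not claimed to be optimal.

\appendix

\section{Notations}

We fix $\theta$, drop it from the notation and put $\delta=\epsilon^s$. The constant $C$ may change between lines and depends only on the quantities allowed in the statement being proved. We use the inequalities of Hoeffding, Efron--Stein and McDiarmid and the variational formula for relative entropy, all of which are in \cite{blm}.

Fix $y\in\Y^n$. For $u\in\Y$ with $|u-y_k|\le\epsilon$, define the following functions of $x_{1:n}$:
$$
\psi_k=\nabla\log\{f(x_k|x_{k-1})g(y_k|x_k)\},\qquad
h_k^u=\log\frac{g(u|x_k)}{g(y_k|x_k)},\qquad
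r_k=\log\int K(y_k,du)e^{h_k^u}.
$$
We take $\nabla\log f=0$ where $f=0$. A dot denotes a derivative in $\theta$, so that $\dot r_k=e^{-r_k}\int K(y_k,du)e^{h_k^u}\dot h_k^u$. By (A1-2), $|\psi_k|\le B+L$ and
\begin{equation}\label{eq:r}
|h_k^u|,\,|\dot h_k^u|,\,|r_k|,\,|\dot r_k|\le L\delta,\qquad
\Big|r_k-\int K(y_k,du)h_k^u\Big|+\Big|\dot r_k-\int K(y_k,du)\dot h_k^u\Big|\le C\delta^2 .
\end{equation}
Put $T=\sum_k\psi_k$, $R=\sum_kr_k$ and $\dot R=\sum_k\dot r_k$. For $t\in[0,1]$ let $\pi_y^t\propto e^{tR}\pi_y$, which is admissible, and let $\Phi(t)=\pi_y^t(T+t\dot R)$. Differentiating the two likelihoods under the integral sign gives
\begin{equation}\label{eq:fisher}
S(y)=\pi_y(T),\qquad\Delta(y)=\Phi(1)-\Phi(0).
\end{equation}
To justify this, note that (A1), $\int g(u|x)du=1$ and $\omega_\epsilon>0$ make $g(y_k|\cdot)$ bounded. The likelihoods are therefore finite, and their integrands have bounded logarithmic derivatives.

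Let $\Cov_t$ and $\Cum_t$ denote the covariance and the third mixed central moment under $\pi_y^t$. Then
\begin{equation}\label{eq:Phi}
\Phi'(t)=\pi_y^t(\dot R)+\Cov_t(T+t\dot R,R),\qquad
\Phi''(t)=2\Cov_t(\dot R,R)+\Cum_t(T+t\dot R,R,R).
\end{equation}
The linear part of the bias is $\Lambda(y):=\Phi'(0)=\pi_y(\dot R)+\Cov_0(T,R)$.

Under (A3), assign time $k$ to block $\lceil k/\tau\rceil$. There are $N=\lceil n/\tau\rceil\le2n/\tau$ blocks. Write $T_i,R_i,\dot R_i$ for the sums over block $i$, so that
\begin{equation}\label{eq:sup}
\|T_i\|_\infty\le CB\tau,\qquad\|R_i\|_\infty\vee\|\dot R_i\|_\infty\le L\tau\delta .
\end{equation}
A function is \emph{local at $i$} if it depends only on the $x_k$ with $(i-1)\tau\le k\le i\tau$. The three block sums are local at $i$. We write $\|\cdot\|_{p,\pi}$ for the $\mathbb L_p(\pi)$-norm. Finally, set
$$
\rho=1-\sigma/2,\qquad w_{ijk}=\rho^{(\max\{i,j,k\}-\min\{i,j,k\})/2}.
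$$
The sum of $w_{ijk}$ over any two of its indices is at most $C$.

\section{Bias for Fixed Data}\label{app:fixed}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
By \eqref{eq:fisher}, $|\Delta|\le CBn$. Expanding \eqref{eq:Phi} over blocks and using Lemma \ref{lem:mix}(a) with \eqref{eq:sup}, we also have
$$
|\Phi'(t)|\le Ln\delta+CN\cdot B\tau\cdot\tau\delta\le CBn\tau\delta .
$$
This proves the first inequality.

For the second, Lemma \ref{lem:mix}(a,b) gives
\begin{equation}\label{eq:second}
|\Phi''(t)|\le C\tau\delta\sum_k\|R_k\|_{3,\pi_y^t}
+C\sum_{i,j,k}w_{ijk}\|T_i+t\dot R_i\|_{3,\pi_y^t}\|R_j\|_{3,\pi_y^t}\|R_k\|_{3,\pi_y^t}.
\end{equation}
Hence, by Taylor's formula and \eqref{eq:sup},
\begin{equation}\label{eq:rem}
|\Delta-\Lambda|\le\int_0^1|\Phi''(t)|\,dt\le CB\tau^2n\delta^2 .
\end{equation}

It remains to compare $\Lambda$ with $\sum_k\mathcal L_kS$. For a time $k\le n$ define
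$$
A_k(y)=1+\sum_{i=1}^N\rho^{|i-\lceil k/\tau\rceil|}\,\pi_y(|T_i|)\ \le\ CB\tau .
$$
Lemma \ref{lem:mix}(a) with $p=1$ shows that $|\Cov_0(T,\varphi)|\le CA_k\|\varphi\|_\infty$ for any function $\varphi$ of $x_k$. Let $|u-y_k|\le\epsilon$ and $h=h_k^u$. Then $S(y^{k,u})=\pi_y(e^h(T+\dot h))/\pi_y(e^h)$, and so
$$
S(y^{k,u})-S(y)=\frac{\pi_y(e^h\dot h)+\Cov_0(T,e^h-1)}{\pi_y(e^h)} .
$$
Since $|e^h-1|\le C\delta$ and $|e^h-1-h|\le C\delta^2$, it follows that
\begin{equation}\label{eq:holder}
|S(y^{k,u})-S(y)|\le CA_k(y)\delta
\end{equation}
and
$$
|S(y^{k,u})-S(y)-\pi_y(\dot h)-\Cov_0(T,h)|\le CA_k(y)\delta^2 .
$$
Integrate the last estimate against $K(y_k,du)$, apply \eqref{eq:r} and sum over $k$. This yields
\begin{equation}\label{eq:lin}
\Big|\Lambda(y)-\sum_{k=1}^n\mathcal L_kS(y)\Big|\le C\delta^2\sum_{k=1}^nA_k(y).
\end{equation}
Together with \eqref{eq:rem}, this completes the proof.
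\end{proof}

\section{Bias for Random Data}\label{app:random}

\begin{proof}[Proof of Theorem \ref{theo:random}]
By \eqref{eq:rem} it suffices to bound $\Lambda(Y)$.

\textbf{Control of the conditional mean.} Fix all observations but the $k$th, and apply Lemma \ref{lem:sym} to $u\mapsto S(y^{k,u})$, using \eqref{eq:holder}. Then integrate over the other observations. With \eqref{eq:lin} we obtain
\begin{align}
|\E[\Lambda(Y)|\mathcal G]|\le{}&C\delta^2\sum_{k=1}^n\E[A_k(Y)|\mathcal G]\nonumber\\
&+C\delta\sum_{k=1}^n\int\kappa_\epsilon(z)\int_{\Y^n}A_k(y)\,|q_k(y_k+z)-q_k(y_k)|\prod_{l\ne k}q_l(y_l)\,dy\,dz .\label{eq:mean}
\end{align}
By (A5) and $A_k\le CB\tau$, this is at most $CB\tau n\delta^2$.

\textbf{Control of the fluctuations.} Let $y,y'$ differ only in block $j$, and mark with a prime the functions built from $y'$. Then $\pi_{y'}$ has a density with respect to $\pi_y$ that is local at $j$, and $(T_i',R_i',\dot R_i')=(T_i,R_i,\dot R_i)$ for $i\ne j$. Put
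$$
a_i=\|T_i\|_{2,\pi_y}\vee\|T_i'\|_{2,\pi_{y'}},\qquad b_k=\|R_k\|_{2,\pi_y}\vee\|R_k'\|_{2,\pi_{y'}} .
$$
We compare the block expansion $\Lambda(y)=\sum_k\pi_y(\dot R_k)+\sum_{i,k}\Cov_{\pi_y}(T_i,R_k)$ with that of $\Lambda(y')$, term by term. For a term that does not involve block $j$ we use Lemma \ref{lem:mix}(c). For the other terms we bound the two versions separately, by \eqref{eq:sup} or Lemma \ref{lem:mix}(a). The result is
\begin{equation}\label{eq:diff}
|\Lambda(y)-\Lambda(y')|\le C\tau\delta+C\sum_{i,k}w_{ijk}a_ib_k .
\end{equation}
By \eqref{eq:sup} this is at most $CB\tau^2\delta$. The $N$ blocks of data are independent given $\mathcal G$. McDiarmid's inequality therefore gives
$$
|\Lambda(Y)-\E[\Lambda(Y)|\mathcal G]|\le CB\tau^2\delta\sqrt{N\lambda}
$$
with probability at least $1-2e^{-\lambda}$. As $N\le n$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mle}]
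Put $D(\theta)=\log p_{\theta,\epsilon}(Y)-\log p_\theta(Y)$, $\eta=\delta^2+\delta n^{-1/2}$ and $\varrho_n=\eta+n^{-1/2}$. By \eqref{eq:sep}, with probability tending to one,
\begin{equation}\label{eq:basic}
cn|\hat\theta_{n,\epsilon}-\hat\theta_n|^2\le D(\hat\theta_{n,\epsilon})-D(\hat\theta_n).
\end{equation}
Since $|D|\le Ln\delta$ by \eqref{eq:r}, we have $\hat\theta_{n,\epsilon}\to\theta^*$ in probability.

Let $\mathcal B_\varrho$ be the closed ball of radius $\varrho$ around $\theta^*$, and choose $\varrho_*>0$ with $\mathcal B_{\varrho_*}\subset\Theta$. The function $D$ is Lipschitz on this ball. For $p>d_\theta$ and $\varrho\le\varrho_*$, Morrey's inequality states that
$$
\Omega(\varrho):=\sup_{\theta\in\mathcal B_\varrho}|D(\theta)-D(\theta^*)|\le C\varrho\Big(\frac1{\mathrm{vol}(\mathcal B_\varrho)}\int_{\mathcal B_\varrho}|\nabla D|^p\,d\theta\Big)^{1/p}.
$$
Theorem \ref{theo:random} gives $\E|\nabla D(\theta)|^p\le C(n\eta)^p$ for every $\theta$. Hence $\E\,\Omega(\varrho)\le Cn\eta\varrho$, and
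$$
\Gamma=\sum_{j\ge0:\ 2^j\varrho_n\le\varrho_*}2^{-3j/2}\,\frac{\Omega(2^j\varrho_n)}{n\eta\varrho_n}
$$
has bounded expectation. By monotonicity of $\Omega$, we have $\Omega(\varrho)\le\Gamma n\eta\varrho_n(2\varrho/\varrho_n)^{3/2}$ for $\varrho_n\le\varrho\le\varrho_*/2$.

Apply this in \eqref{eq:basic} with $\varrho=\varrho_n+|\hat\theta_n-\theta^*|+|\hat\theta_{n,\epsilon}-\hat\theta_n|$. Writing $u=|\hat\theta_{n,\epsilon}-\hat\theta_n|/\varrho_n$, we obtain, with probability tending to one,
$$
u^2\le\cO_P(1)\,(\eta/\varrho_n)(1+u)^{3/2}.
$$
Since $\eta\le\varrho_n$, this gives $u=\cO_P(1)$, which is the first claim. If $n\delta^4\to0$, then $\eta/\varrho_n\to0$ and $\sqrt n\varrho_n\to1$. So $u\to0$ in probability, which is the second claim.
\end{proof}

\section{Bias for Data from the Model}\label{app:model}

In this appendix $(X,Y)$ has law $\PP_\theta$, the functions $T,R,\dots$ are evaluated at $(X,Y)$, and $\|\cdot\|_p$ is the $\mathbb L_p(\PP_\theta)$-norm. We repeatedly use that $\pi_Y$ is the conditional law of $X$ given $Y$.

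\begin{proof}[Proof of Theorem \ref{theo:model}(i)]
Let $\alpha=\sqrt n\,\delta$. With $r_k^\circ$ as in Lemma \ref{lem:mom}, put
$$
U=\frac{T}{(B+L)\sqrt n},\qquad W=\frac1{L\alpha}\sum_{k=1}^nr_k^\circ,\qquad\Xi(y)=\log\pi_y\big(e^{(U^2+W^2)/8}\big).
$$
That lemma gives $|R|\le L\alpha|W|+C\alpha^2$ and $\E e^{\lambda U}\vee\E e^{\lambda W}\le e^{\lambda^2/2}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,\frac12)$ gives $\E e^{U^2/4}\vee\E e^{W^2/4}\le\sqrt2$. So $\E e^{\Xi(Y)}\le\sqrt2$ by Cauchy--Schwarz.

Fix $y$ and let $\chi_t=\pi_y^t(U^2+W^2)$, which is finite. By Jensen's inequality $\chi_0\le8\Xi$, and the relative entropy of $\pi_y^t$ with respect to $\pi_y$ satisfies
$$
\mathrm{KL}(\pi_y^t|\pi_y)=t\pi_y^t(R)-\log\pi_y(e^{tR})\le t[\pi_y^t(R)-\pi_y(R)]\le L\alpha(\sqrt{\chi_t}+\sqrt{\chi_0})+C\alpha^2 .
$$
The variational formula gives $\chi_t/8\le\Xi+\mathrm{KL}(\pi_y^t|\pi_y)$. Using $L\alpha\sqrt{\chi_t}\le\chi_t/16+4L^2\alpha^2$, we conclude that $\chi_t\le C(\Xi+\alpha^2)$. Therefore, for all $t\in[0,1]$,
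$$
\pi_y^t(T^2)\le CB^2n(\Xi+\alpha^2),\qquad\pi_y^t(R^2)\le C\alpha^2(\Xi+\alpha^2).
$$
If $\alpha\le1$, we use
$$
|\pi_y^1(T)-\pi_y(T)|\le\int_0^1|\Cov_t(T,R)|\,dt\le CB\sqrt n\,\alpha(\Xi+\alpha^2).
$$
If $\alpha>1$, we bound the two terms separately:
$$
|\pi_y^1(T)-\pi_y(T)|\le CB\sqrt{n(\Xi+\alpha^2)}\le CB\sqrt n\,\alpha(1+\Xi/\alpha^2).
$$
In both cases the bound is at most $CBn\delta\{1+\Xi/(1+\alpha^2)\}$. By \eqref{eq:fisher}, the only other term in $\Delta$ is $\pi_y^1(\dot R)$, whose modulus is at most $Ln\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:model}(ii)]
Part (i) and $\E\,\Xi\le\log2$ give $\E|\Delta|\le CBn\delta$. If $\tau\delta^2>1$, this is the smaller of the two bounds. We may thus suppose that $\tau\delta^2\le1$. Lemma \ref{lem:mom} and \eqref{eq:sup} then give, for $t\in[0,1]$,
\begin{equation}\label{eq:block}
\|T_i+t\dot R_i\|_{12}\le CB\sqrt\tau,\qquad\|R_i\|_{12}\le C\sqrt\tau\,\delta .
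\end{equation}
We repeat the three estimates behind Theorem \ref{theo:random}, using \eqref{eq:block} in place of the uniform bounds.

\textbf{Control of the remainder.} We must first transfer \eqref{eq:block} to the tilted laws. Put $\widetilde R_i=\sum_{|j-i|\le1}R_j$. Lemma \ref{lem:mom} and $\tau\delta^2\le1$ give $\E e^{\lambda\widetilde R_i}\le C$ for $|\lambda|\le4$. Let $F$ be $T_i+t\dot R_i$ or $R_i$. By Lemma \ref{lem:mix}(d) and Jensen's inequality,
$$
\pi_y^t(|F|^3)\le\sigma^{-3}\,\pi_y(|F|^3e^{t\widetilde R_i})\,\pi_y(e^{-t\widetilde R_i}).
$$
Conditional expectation contracts $\mathbb L_2$, so two applications of Cauchy--Schwarz give
$$
\E[\pi_Y^t(|F|^3)]\le C\|F\|_{12}^3\,\|e^{t\widetilde R_i}\|_4\,\|e^{-t\widetilde R_i}\|_2\le C\|F\|_{12}^3 .
$$
Now take expectations in \eqref{eq:second}, and apply H\"older's inequality and \eqref{eq:block}. This yields
\begin{equation}\label{eq:m1}
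\E|\Delta-\Lambda|\le\int_0^1\E|\Phi''(t)|\,dt\le CBN\tau^{3/2}\delta^2\le CB\sqrt\tau\,n\delta^2 .
\end{equation}

\textbf{Control of the conditional mean.} Use \eqref{eq:mean} with $q_k=g(\cdot|X_k)$, and then \eqref{eq:shift}. With $E_{k,z}=\{Y_k+z\notin\Y\}$, we get
$$
\E\big|\E[\Lambda|X]\big|\le C\delta\sum_{k=1}^n\sup_{|z|\le\epsilon}\E\big[A_k(Y)(\delta+\I_{E_{k,z}})\big].
$$
By \eqref{eq:block}, $\E A_k\le CB\sqrt\tau$. For the boundary term, let $T_i^-$ be $T_i$ with the summand $\nabla\log g(Y_k|X_k)$ removed, if it is present. Given $X$, the variable $T_i^-$ is independent of $Y_k$, and $\PP(E_{k,z}|X)\le L\delta$ by (A4). Hence
$$
\E[\pi_Y(|T_i|)\I_{E_{k,z}}]=\E[|T_i|\I_{E_{k,z}}]\le L\delta\,(\E|T_i^-|+L)\le CB\sqrt\tau\,\delta .
$$
It follows that $\E[A_k\I_{E_{k,z}}]\le CB\sqrt\tau\,\delta$, and so
\begin{equation}\label{eq:m2}
\E\big|\E[\Lambda|X]\big|\le CB\sqrt\tau\,n\delta^2 .
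\end{equation}

\textbf{Control of the fluctuations.} Let $Y'$ be $Y$ with block $j$ redrawn independently given $X$. Then $(X,Y')$ also has law $\PP_\theta$. By Jensen's inequality and \eqref{eq:block}, the quantities in \eqref{eq:diff} satisfy $\|a_i\|_4\le CB\sqrt\tau$ and $\|b_k\|_4\le C\sqrt\tau\,\delta$. Thus $\|\Lambda(Y)-\Lambda(Y')\|_2\le CB\tau\delta$. The Efron--Stein inequality, applied given $X$, shows that
\begin{equation}\label{eq:m3}
\big\|\Lambda-\E[\Lambda|X]\big\|_2\le CB\tau\delta\sqrt N\le CB\sqrt{\tau n}\,\delta .
\end{equation}
Adding \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:m3} finishes the proof.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Take $\epsilon_0$ so small that $\epsilon\le1/8$ and $\delta\le1/4$. Define
$$
v(y)=\delta\sin\Big(\frac{\pi(y-1/4)}{2\epsilon}\Big)\quad\text{for }\tfrac14\le y\le\tfrac14+4\epsilon\lfloor1/(8\epsilon)\rfloor,
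$$
and $v=0$ elsewhere. Let $\bar v=Kv$. The support of $v$ lies in $[\frac14,\frac34]$, so $\bar v=\kappa_\epsilon*v$. We have $\int v=\int\bar v=0$, $|v|\vee|\bar v|\le\delta$ and $|v(y)-v(u)|\le2|y-u|^s$. Moreover $\int v^2=\delta^2(\frac14+\cO(\epsilon))$, and $\bar v=(2/\pi)v$ except within $\epsilon$ of the two ends of the support of $v$. For $\epsilon_0$ small enough, therefore,
\begin{equation}\label{eq:v}
\int(v-\bar v)\bar v\ge c\delta^2,\qquad\int(v-\bar v)^2\ge c\delta^2 .
\end{equation}

In both models below the hidden chain runs through independent cycles of fixed lengths, each at most $\tau$. The cycles remain independent under any admissible law, so (A3) holds with $\sigma=1$. Including the time index in the state makes the chain homogeneous. The observation densities lie in $[\frac12,\frac32]$ and have H\"older constant at most $\frac52$. Their derivatives in $\theta$ are bounded by $\frac12$ and are $1$-Lipschitz. This gives (A1) and (A4) with $L=10$.

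\textbf{The model for the first inequality.} Let $c_0\le1$ be a small constant, fixed below, and reduce $\epsilon_0$ so that $\delta^2\le c_0$. Let $m$ be the largest odd integer not exceeding $\min\{(\tau+1)/2,\,c_0\delta^{-2}\}$, and put $\gamma=\sqrt m\,\delta\le\sqrt{c_0}$. There are $J=\lfloor n/(2m-1)\rfloor\ge n/(4m)$ cycles of length $2m-1$, after which the chain is deterministic.

In steps $1,\dots,m$ of a cycle, the chain draws independent signs $\xi_l$ with $\PP_\theta(\xi_l=1)=(1+\theta)/2$ and stores their running sum. Thus (A2) holds with $B=2$. If $\sum_{l\le m}\xi_l>0$, the observations at steps $m,\dots,2m-1$ have density $1+v$. All other observations are uniform.

For one cycle define
$$
Z=\prod_{l=m}^{2m-1}(1+v(y_l))-1,\qquad\bar Z=\prod_{l=m}^{2m-1}(1+\bar v(y_l))-1,\qquad b=\E_0\Big|\sum_{l\le m}\xi_l\Big| .
$$
The cycle has likelihood $1+Z\,\PP_\theta(\sum\xi_l>0)$, and its ABC likelihood has $\bar Z$ in place of $Z$. At $\theta=0$ this probability equals $\frac12$ and has derivative $b/2$. So under $\PP_0$ the cycle has density $(2+Z)/2$, and $\Delta_0(Y)$ is a sum of $J$ independent copies of
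$$
V=b\Big(\frac{\bar Z}{2+\bar Z}-\frac Z{2+Z}\Big)=\frac{2b(\bar Z-Z)}{(2+Z)(2+\bar Z)} .
$$
Here $2+Z\ge1$ and $2+\bar Z\ge1$. H\"older's inequality gives $\|\cdot\|_1\ge\|\cdot\|_2^3/\|\cdot\|_4^2$, and hence $b\ge\sqrt{m/3}$.

\textbf{Moments of $V$.} Let $\langle\cdot\rangle$ denote Lebesgue integration over the observations of a cycle. Under this measure $Z$ is a sum of $m$ martingale differences. Each has $\mathbb L_4$-norm at most $\delta(1+11\delta^2)^{m/4}\le C\delta$, and the same holds for $\bar Z$. Burkholder's inequality gives
$$
\langle Z\rangle=\langle\bar Z\rangle=0,\qquad\langle Z^4\rangle+\langle\bar Z^4\rangle\le C\gamma^4 .
$$
By \eqref{eq:v},
$$
\langle(Z-\bar Z)\bar Z\rangle=\Big(1+\int v\bar v\Big)^m-\Big(1+\int\bar v^2\Big)^m\ge c\gamma^2,\qquad
\langle(Z-\bar Z)^2\rangle\ge m\int(v-\bar v)^2\ge c\gamma^2 .
$$
For the second bound, expand the products, note that terms indexed by different subsets are orthogonal, and keep the singletons. None of these constants depends on $c_0$.

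Using $1/(2+z)=\frac12-\frac z4+z^2/(4(2+z))$, we find
$$
\E_0V=b\Big\langle\frac{\bar Z-Z}{2+\bar Z}\Big\rangle\ge\frac b4\Big(\langle(Z-\bar Z)\bar Z\rangle-\langle|Z-\bar Z|\bar Z^2\rangle\Big)\ge\frac b4(c\gamma^2-C\gamma^3).
$$
We fix $c_0$ so small that $\E_0V\ge cb\gamma^2$, with a new $c>0$. By Cauchy--Schwarz and H\"older,
$$
\E_0|V|=b\Big\langle\frac{|Z-\bar Z|}{2+\bar Z}\Big\rangle\ge b\,\frac{\langle(Z-\bar Z)^2\rangle^2}{\langle|Z-\bar Z|^3(2+\bar Z)\rangle}\ge cb\gamma .
$$
Also $\E_0V^4\le8b^4\langle(Z-\bar Z)^4\rangle\le C(b\gamma)^4$. In particular $\|V\|_4\le C\|V\|_2$ under $\PP_0$.

\textbf{Summing the cycles.} By independence,
$$
\|\Delta_0\|_2\ge\max\{J\E_0V,\sqrt J\|V\|_2\},\qquad
\|\Delta_0\|_4\le J\E_0V+C\sqrt J\|V\|_4\le C\|\Delta_0\|_2 .
$$
Therefore
$$
\E_0|\Delta_0|\ge c\|\Delta_0\|_2\ge cb(J\gamma^2+\sqrt J\gamma)\ge c\sqrt m\,(n\delta^2+\sqrt n\,\delta).
$$
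Since $m\ge\frac13\min\{\tau/2,c_0\delta^{-2}\}$, the first inequality follows.

\textbf{The second inequality.} If $\tau=1$, use the model above, in which $m=b=1$, and take every $y_k=\frac14+\epsilon$. Then $Z=\delta$ and $\bar Z=2\delta/\pi$, so $|\Delta_0(y)|\ge cn\delta$.

If $\tau\ge2$, use cycles of length $\tau$, the last one possibly shorter. In each cycle the chain draws one fair sign $\xi$ and keeps it. Let
$$
g_\theta(y|\xi)=1+\xi\{v(y)+\theta(\tfrac12-y)\},
$$
and take every $y_k=\frac14$. At this point $v=0$ and $\bar v=a:=\delta/\pi$. A cycle of length $l$ has ABC likelihood $\frac12\{(1+a+\theta/4)^l+(1-a-\theta/4)^l\}$, and its exact likelihood is the same expression with $a=0$. Its contribution to $\Delta_0(y)$ is thus
$$
\frac l4\,\frac{(1+a)^{l-1}-(1-a)^{l-1}}{(1+a)^l+(1-a)^l}\ge\frac l8\tanh((l-1)a)\ge0 .
$$
At least $n/(2\tau)$ cycles have $l=\tau$, so $\Delta_0(y)\ge cn\min\{1,\tau\delta\}$.
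\end{proof}

\section{Technical Results}

\begin{lem}\label{lem:mix}
Assume (A1-3). Let $\pi$ be admissible, and let $F,G,H$ be bounded and local at $i,j,k$ respectively.
\begin{itemize}
\item[(a)] $|\Cov_\pi(F,H)|\le C\rho^{|i-k|}\|F\|_{p,\pi}\|H\|_{p',\pi}$ for conjugate exponents $p,p'\in[1,\infty]$.
\item[(b)] $|\Cum_\pi(F,G,H)|\le Cw_{ijk}\|F\|_{3,\pi}\|G\|_{3,\pi}\|H\|_{3,\pi}$.
\item[(c)] Let $\pi'$ be admissible, with $d\pi'/d\pi$ local at $j$, and write $\|\cdot\|_*=\|\cdot\|_{2,\pi}\vee\|\cdot\|_{2,\pi'}$. Then
$$
|\pi'(H)-\pi(H)|\le C\rho^{|j-k|}\|H\|_*,\qquad
|\Cov_{\pi'}(F,H)-\Cov_\pi(F,H)|\le Cw_{ijk}\|F\|_*\|H\|_* .
$$
\item[(d)] If $F\ge0$ and $\widetilde R_i=\sum_{|j-i|\le1}R_j$, then $\pi_y^t(F)\le\sigma^{-3}\pi_y(Fe^{t\widetilde R_i})/\pi_y(e^{t\widetilde R_i})$.
\end{itemize}
\end{lem}

\begin{proof}
Under $\pi$ the coordinates form a Markov chain. If $\varphi\ge0$ depends on $x_{l+\tau:n}$, then (A3) gives
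$$
\sigma\pi(\varphi)\le\pi(\varphi|X_{1:l})=\pi(\varphi|X_l)\le\sigma^{-1}\pi(\varphi)\quad\text{a.s.}
$$
Let $\osc$ denote essential oscillation. For signed $\varphi$, applying this to its positive and negative parts gives $\osc\pi(\varphi|X_l)\le\sigma^{-1}\pi(|\varphi|)$. For bounded $\varphi$, applying it to $\varphi-\operatorname{ess\,inf}\varphi$ and $\operatorname{ess\,sup}\varphi-\varphi$ gives $\osc\pi(\varphi|X_l)\le(1-\sigma)\osc\varphi$.

Now let $k-i\ge2$, and let $\varphi_1(x_{1:i\tau})$ and $\varphi_2(x_{(k-1)\tau:n})$ be integrable. Condition $\varphi_2$ successively at times $(k-2)\tau,\dots,i\tau$. Using the first bound once and the second at each later step, we obtain
\begin{equation}\label{eq:cov}
|\Cov_\pi(\varphi_1,\varphi_2)|\le\sigma^{-1}(1-\sigma)^{k-i-2}\pi(|\varphi_1|)\pi(|\varphi_2|)\le C\rho^{k-i}\pi(|\varphi_1|)\pi(|\varphi_2|).
\end{equation}

(a) Use \eqref{eq:cov} if $|i-k|\ge2$, and H\"older's inequality otherwise.

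(b) We may suppose that $i\le j\le k$ and that the functions are centred. Then $\Cum_\pi(F,G,H)=\Cov_\pi(F,GH)=\Cov_\pi(FG,H)$. The larger of the gaps $j-i$ and $k-j$ is at least $(k-i)/2$. If it is at least $2$, apply \eqref{eq:cov} across it and then H\"older's inequality. Otherwise H\"older's inequality alone suffices.

(c) Let $e$ be the distance from $j$ to the interval with endpoints $i$ and $k$. We have $\pi'(\varphi)-\pi(\varphi)=\Cov_\pi(d\pi'/d\pi,\varphi)$. If $e\ge2$, then \eqref{eq:cov} bounds its modulus by $C\rho^e\pi(|\varphi|)$ for $\varphi\in\{F,H,FH\}$. Hence the means of $H$ differ by at most $C\rho^e\|H\|_*$, and the covariances by at most $C\rho^e\|F\|_*\|H\|_*$. Both bounds are trivial for $e\le1$. Taking $i=k$ gives the first claim. By (a), the covariances also differ by at most $C\rho^{|i-k|}\|F\|_*\|H\|_*$. The geometric mean of the two bounds gives the second claim, since $\rho^{(e+|i-k|)/2}=w_{ijk}$.

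(d) The law $\tilde\pi\propto e^{t\widetilde R_i}\pi_y$ is admissible. We have $\pi_y^t\propto D_-D_+\tilde\pi$, where $D_-=\exp(t\sum_{j\le i-2}R_j)$ and $D_+=\exp(t\sum_{j\ge i+2}R_j)$. The functions $D_-,F,D_+$ depend on successive sets of coordinates that are at least $\tau$ apart. So (A3) gives
$$
\tilde\pi(D_-FD_+)\le\sigma^{-2}\tilde\pi(D_-)\tilde\pi(F)\tilde\pi(D_+),\qquad
\tilde\pi(D_-D_+)\ge\sigma\tilde\pi(D_-)\tilde\pi(D_+).
$$
Dividing the first inequality by the second proves (d).
\end{proof}

\begin{lem}\label{lem:sym}
Let $q$ be a probability density on $\Y$. Let $\varphi:\Y\to\mathbb R$ satisfy $|\varphi(u)-\varphi(y)|\le A(y)$ for $u,y\in\Y$ with $|u-y|\le\epsilon$, where $\int Aq<\infty$. Then
$$
\Big|\int_\Y q\,(K\varphi-\varphi)\Big|\le\int\kappa_\epsilon(z)\int_\Y A(y)\,|q(y+z)-q(y)|\,dy\,dz .
$$
\end{lem}

\begin{proof}
Write $q=q\omega_\epsilon+q(1-\omega_\epsilon)$. Since $\kappa_\epsilon$ is even, exchanging $u$ and $y$ gives
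$$
\int_\Y q\,\omega_\epsilon(K\varphi-\varphi)=\frac12\int_\Y\int_\Y\kappa_\epsilon(u-y)[q(y)-q(u)][\varphi(u)-\varphi(y)]\,du\,dy .
$$
Its modulus is at most $\int_\Y\int_\Y\kappa_\epsilon(u-y)A(y)|q(u)-q(y)|\,du\,dy$. Since $|K\varphi-\varphi|\le A$ and $q=0$ off $\Y$,
$$
\Big|\int_\Y q(1-\omega_\epsilon)(K\varphi-\varphi)\Big|\le\int_\Y\int_{\mathbb R^{d_y}\setminus\Y}\kappa_\epsilon(u-y)A(y)|q(u)-q(y)|\,du\,dy .
$$
Add the two bounds and put $z=u-y$.
\end{proof}

\begin{lem}\label{lem:mom}
Assume (A1), (A2) and (A4). Let $\bar r_k=\int r_k\,g(y_k|x_k)\,dy_k$ and $r_k^\circ=r_k-\bar r_k$. Then $|\bar r_k|\le C\delta^2$, with $C$ depending only on $L$. For any set $\mathcal I$ of $l$ times and any real $\lambda$,
$$
\E_\theta\exp\Big(\lambda\sum_{k\in\mathcal I}\psi_k\Big)\le e^{\lambda^2l(B+L)^2/2},\qquad
\E_\theta\exp\Big(\lambda\sum_{k\in\mathcal I}r_k^\circ\Big)\le e^{\lambda^2lL^2\delta^2/2}.
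$$
\end{lem}

\begin{proof}
Let $\varphi=\log g(\cdot|x_k)$. By \eqref{eq:r}, $r_k$ differs from $(K\varphi-\varphi)(y_k)$ by at most $C\delta^2$. Apply Lemma \ref{lem:sym} with $q=g(\cdot|x_k)$ and $A=L\delta$, and then use \eqref{eq:shift} and (A4). This gives $|\bar r_k|\le C\delta^2$.

Differentiating $\int f=\int g=1$ in $\theta$ shows that the $\psi_k$ are martingale differences under $\PP_\theta$, and they are bounded by $B+L$. Given $X$, the $r_k^\circ$ are independent and centred, and each lies in an interval of length $2L\delta$. Both inequalities now follow from Hoeffding's lemma.
\end{proof}

\end{document}
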